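\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Poisson multinomial probabilities near the mode:\\
sharp localisation and a complete local expansion\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X=(X_1,\dots,X_n)$ count the outcomes of $N$ independent trials, each with its own law on $n\ge2$ bins, and let $\mu=\E X$. We prove two results about $\Pr\{X=m\}$. First, every mode satisfies $|m_i-\mu_i|<n-1$, and the constant is best possible. Second, let $K$ and $T$ be the mixing and relaxation times of a Markov chain on the bins determined by the trials, and put $\delta=K^2\max_i(T+|m_i-\mu_i|)/\mu_i$. If $\delta$ is below an absolute constant, then $\log\Pr\{X=m\}$ has a complete expansion whose remainder at order $r$ is at most $N(Ar\delta)^{r+1}$, with $A$ absolute. For identical trials $K=T=1$, and the series is the Bernoulli-polynomial expansion of Elezovi\'c. As an application we count, up to an arbitrary power of $n^{-1}$, the Eulerian and nearly Eulerian orientations of $n$-vertex graphs with bounded relaxation time and minimum degree $\gg\log^3n$. The earlier result needed degree $\gg\log^8n$ and covered only the Eulerian case.
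\end{abstract}

\section{Introduction}\label{sec:intro}

Let $N$ independent trials be performed, trial $a$ falling into bin $i$ with probability $p_{ai}$. The vector $X$ of bin counts has the \emph{Poisson multinomial} distribution. When all trials have the same law, Elezovi\'c \cite{el} located the mode of $X$ and expanded $\Pr\{X=m\}$ to all orders. Both arguments use the fact that the multinomial mass is a product over the bins. For unequal trials the mass is a multiple of a permanent, and there is no such product. We extend both results to this case, using instead the stability of the generating polynomial (\S\ref{sec:setup}). Throughout, $\mu=\E X$, $p_i=\mu_i/N$ and $t=m-\mu$.

\paragraph{The mode.} With two bins, Darroch's theorem \cite{darroch} says that a mode is at distance less than $1$ from the mean. With identical trials the modes are Jefferson apportionments, and $m_i-\lceil\mu_i\rceil\le n-2$ \cite[\S3]{el}; the sharp apportionment bounds are in \cite[Theorem 3.3]{janson}. Theorem~\ref{thm:mode} contains these bounds. For arbitrary trials it gives $|t_i|<n-1$.

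\paragraph{The local expansion.} For identical trials, fixed $n$, $(p_i)$ in a compact subset of the open simplex and bounded $t$, Theorem~4.1 of \cite{el} states that
\begin{equation}\label{eq:el}
\begin{gathered}
\Pr\{X=m\}\sim\frac{\exp\bigl(\sum_{k\ge1}c_kN^{-k}\bigr)}{(2\pi N)^{(n-1)/2}(p_1\cdots p_n)^{1/2}},\\
c_k=\frac{(-1)^{k+1}}{k(k+1)}\Bigl[B_{k+1}-\sum_ip_i^{-k}B_{k+1}(t_i+1)\Bigr].
\end{gathered}
\end{equation}
The first orders go back to \cite{arenbaev,sf,ouimet}. Our main result, Theorem~\ref{thm:main}, removes the assumption that the trials are identical. Let $1=\sigma_1>\sigma_2\ge\dots\ge\sigma_n$ be the eigenvalues of the stochastic matrix $\Pi_{ij}=\mu_i^{-1}\sum_ap_{ai}p_{aj}$, assumed irreducible. Let $K$ and $T$ be its mixing and relaxation times, defined in \eqref{eq:KT}. If $\delta=K^2\max_i(T+|t_i|)/\mu_i$ is at most an absolute constant, then for every $r\ge1$
\[
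\Pr\{X=m\}=\frac{\exp\bigl(C_1+\dots+C_{r-1}+R_r\bigr)}
{(2\pi N)^{(n-1)/2}\prod_ip_i^{1/2}\prod_{j\ge2}(1-\sigma_j)^{1/2}},
\qquad |R_r|\le N(Ar\delta)^{r+1}.
\]
Here $A$ is absolute. The $C_k$ are explicit finite combinations of Gaussian moments, and they equal $c_kN^{-k}$ for identical trials. The number of bins has no effect on the constants. In particular the theorem applies when $n$ is far larger than the means $\mu_i$, where the Gaussian prefactor alone can be wrong by an exponentially large factor.

\paragraph{Earlier work.} Local Edgeworth expansions in fixed dimension are classical \cite{br}. The central limit theorems for Poisson multinomial laws in \cite{ddkt,dks} measure the error in total variation, and do not give individual masses with small relative error. A determinant like the one above occurs in McCullagh's approximation of permanents \cite{mccullagh}, which concerns the case $\mu_i=1$, outside our range.

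The closest high-dimensional results known to us treat orientations of graphs, where each trial has two possible bins. Isaev, McKay and Zhang \cite{imz} expand the number of Eulerian orientations, for graphs with strong expansion and degrees $\gg\log^8n$. Their cumulant bound needs a real exponent, which is available because the orientation is balanced. Isaev, Iyer and McKay \cite{iim} allow other out-degrees, for degrees at least $n^{1/3+\epsilon}$ and with a fixed number of correction terms. Corollary~\ref{cor:orient} lowers the exponent $8$ to $3$ and admits unbalanced out-degrees in that range.

\paragraph{The method.} We do not estimate a Fourier integral in high dimension. We deform the trials to identical ones, and follow the finite differences of the mass through a system of exact linear equations. Stability bounds all higher differences in terms of the first two, and this closes the system. The ingredients have precedents. The coefficient bound (Lemma~\ref{lem:szasz}) is a form of Sz\'asz's inequality \cite{szasz,bb,knese}. Extracting coefficients from stable polynomials is the device of Gurvits \cite{gurvits}. Schwinger--Dyson equations combined with an interpolation are a standard route to all-order expansions for random matrices \cite{bg}, and equations for ratios of neighbouring counts are used in \cite{lw}.

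\section{Setup}\label{sec:setup}

Let $n\ge2$, $p_{ai}\ge0$, $\sum_ip_{ai}=1$ and $\mu_i=\sum_ap_{ai}>0$. Write $P(m)=\Pr\{X=m\}$, and let $P_a$ be the mass function with trial $a$ omitted. The generating polynomial of $X$ is
\[
f(z)=\prod_{a=1}^N\ell_a(z),\qquad \ell_a(z)=\sum_ip_{ai}z_i .
\]
A polynomial is \emph{stable} if it does not vanish when all variables lie in the open upper half-plane. Products of stable polynomials are stable, and so $f$ is stable. Differentiating a stable polynomial, or giving one variable a real value, produces a stable polynomial or zero \cite[Lemma 2.4]{wagner}. The same is therefore true of \emph{extracting the coefficient of a monomial in some of the variables}.

Put $D=\operatorname{diag}(\mu)$ and $\Pi_{ij}=\mu_i^{-1}\sum_ap_{ai}p_{aj}$. The covariance matrix of $X$ is $V=D(I-\Pi)$, and $V_0$ denotes $V$ without its last row and column. The matrix $\Sigma=D^{1/2}\Pi D^{-1/2}$ is symmetric and positive semidefinite. Its eigenvalues are $1=\sigma_1\ge\dots\ge\sigma_n\ge0$, and $(\sqrt{p_i})$ is an eigenvector for $\sigma_1$.

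Except in \S\ref{sec:mode} we assume that $\Pi$ is irreducible, that is, $\sigma_2<1$. (Otherwise the bins split into groups that share no trial, and $P$ factorises.) Define
\begin{equation}\label{eq:KT}
T=\frac1{1-\sigma_2},\qquad
K=\sum_{k\ge0}\ \max_{i,j}\frac12\sum_l\bigl|(\Pi^k)_{il}-(\Pi^k)_{jl}\bigr| .
\end{equation}
For $m\in\Z^n$ with $\sum_im_i=N$, and $t=m-\mu$, put
\begin{equation}\label{eq:delta}
\eta=\max_i\frac{T+|t_i|}{\mu_i},\qquad \delta=K^2\eta .
\end{equation}
Constants implied by $O(\cdot)$ are absolute unless stated otherwise.

\begin{lemma}[The chain on the bins]\label{lem:chain}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] $\det V_0=N^{n-1}\prod_ip_i\prod_{j\ge2}(1-\sigma_j)$.
\item[\textup{(ii)}] $1\le T\le K\le T\bigl(2+\frac12\log(1/\min_ip_i)\bigr)$. If $p_{ai}\le\Lambda p_{bi}$ for all $a,b,i$, then $K\le\Lambda$.
\item[\textup{(iii)}] There are numbers $\gamma_{ji}$ such that, for all $j$ and all $y$,
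\[
\sum_i\gamma_{ji}(Vy)_i=y_j-y_n,\qquad
\sum_i|\gamma_{ji}|\,\mu_i\le2K,\qquad
\max_i|\gamma_{ji}|\le\frac{2T}{\min_i\mu_i}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $V=D^{1/2}(I-\Sigma)D^{1/2}$, and the last diagonal cofactor of $I-\Sigma$ is $p_n\prod_{j\ge2}(1-\sigma_j)$.

(ii) Let $\tau_k$ be the $k$-th summand of $K$. The matrix $\Pi^k$ multiplies the oscillation of a vector by at most $\tau_k$. Applying this to an eigenvector gives $\sigma_2^k\le\tau_k$, so $T\le K$. By Cauchy--Schwarz, $\sum_l|(\Pi^k)_{il}-p_l|\le\sigma_2^k/\sqrt{p_i}$. Hence $\tau_k\le\min\{1,\sigma_2^k/\min_i\sqrt{p_i}\}$, and splitting the sum at $k=\lceil\frac T2\log(1/\min_ip_i)\rceil$ gives the upper bound. Under the last hypothesis $\Pi_{ij}\ge p_j/\Lambda$, so $\tau_k\le(1-1/\Lambda)^k$.

(iii) Let $G=\sum_{k\ge0}(\Pi^k-\mathbf 1p^\top)D^{-1}$ and $\gamma_{ji}=G_{ji}-G_{ni}$. The identity follows from $GV=I-\mathbf 1p^\top$, and the first bound from the definition of $K$. The matrix $D^{1/2}GD^{1/2}$ is symmetric with norm $T$, so $|G_{ji}|\le T/\sqrt{\mu_i\mu_j}$.
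\end{proof}

\section{Exact bounds for the integer mode}\label{sec:mode}

Let $e_i$ be the unit vectors. Call $m$ a \emph{local mode} if $P(m)>0$ and $P(m-e_i+e_j)\le P(m)$ for all $i,j$. Every mode is a local mode.

\begin{theorem}[Localisation of the mode]\label{thm:mode}
Let $\bar p_i=\max_ap_{ai}$. Every local mode satisfies
\[
-\sum_{j\ne i}\bar p_j\ \le\ m_i-\mu_i\ \le\ (n-1)\bar p_i
\qquad\text{and}\qquad |m_i-\mu_i|<n-1 .
\]
\end{theorem}

\begin{proof}
Fix $i\ne j$ and a trial $a$, and put $m'=m-e_i+e_j$. Set $z_j=1$ in $(f/\ell_a)(\ell_a+v_1)(z_i+v_2)$ and extract the coefficient of $\prod_{l\ne j}z_l^{m_l}$. The result is the stable polynomial
\[
P_a(m-e_j)\,v_1v_2+P_a(m-e_i)\,v_1+P(m)\,v_2+P(m') .
\]
Solve for $v_2$ when $\operatorname{Im}v_1>0$. The root cannot have positive imaginary part, and this says that
\begin{equation}\label{eq:rayleigh}
P_a(m-e_i)P(m)\ge P_a(m-e_j)P(m').
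\end{equation}
For every lattice point $x$ with coordinate sum $N$,
\[
\sum_ap_{ai}P_a(x-e_i)=x_iP(x),\qquad \sum_jp_{aj}P_a(x-e_j)=P(x).
\]
Therefore $m_i-\mu_i=\sum_{j\ne i}\phi_{ij}$, where
\[
\phi_{ij}=\frac1{P(m)}\sum_ap_{ai}p_{aj}\bigl[P_a(m-e_i)-P_a(m-e_j)\bigr]=-\phi_{ji}.
\]
Let $\beta=P(m')/P(m)\in[0,1]$ and
$d_a=p_{aj}\bigl[P_a(m-e_i)-\beta P_a(m-e_j)\bigr]/P(m)$.
By \eqref{eq:rayleigh}, $d_a\ge0$. Since $m-e_i=m'-e_j$, we have $\sum_ad_a=(m_j+1)\beta-\beta m_j\le1$. Hence
\[
\phi_{ij}\le\sum_ap_{ai}d_a\le\bar p_i .
\]
Moreover $\phi_{ij}<1$, because $d_a>0$ forces $p_{aj}>0$ and so $p_{ai}<1$. Summing over $j$ gives the upper bounds, and antisymmetry gives the lower ones.
\end{proof}

\begin{remark}[Sharpness]
For $n=2$ this is Darroch's inequality. For identical trials it is the bound $p_i-1\le m_i-\mu_i\le(n-1)p_i$ of \cite[Theorem 3.3]{janson}. In general it gives $m_i-\lceil\mu_i\rceil\le n-2$. The constant $n-1$ is optimal on both sides. For each $j<n$ take $M$ trials that fall into bin $n$ with probability $c/M$ and otherwise into bin $j$, where $0<c<M/(M+1)$. Then $X_1,\dots,X_{n-1}$ are independent, and the mode has $m_n-\mu_n=-(n-1)c$. Exchanging the two probabilities reverses the sign.
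\end{remark}

\section{The complete local expansion}\label{sec:expansion}

\subsection{The building blocks}

\begin{lemma}[Two orders control all orders]\label{lem:szasz}
Let $Q(w)=\sum_{J\subseteq\{1,\dots,k\}}q_J\prod_{l\in J}w_l$ be stable with real coefficients, and let $h>0$. Suppose that $q_\emptyset=1$ and that $|q_J|\le h^{|J|}$ for $|J|\le2$. Then $|q_{\{1,\dots,k\}}|\le(2ek)^{k/2}h^k$.
\end{lemma}

\begin{proof}
Let $\lambda>0$ and $w^*=(\ii\lambda,\dots,\ii\lambda)$. With the other variables fixed at $\ii\lambda$, $Q$ is an affine function of $w_1$ with no zero in the upper half-plane. Hence $|Q(w^*)|\ge\lambda|\partial_1Q(w^*)|$. As $\partial_1Q$ is stable or zero, we may repeat this and obtain $|Q(w^*)|\ge\lambda^k|q_{\{1,\dots,k\}}|$.

On the other hand $Q(\zeta,\dots,\zeta)=\prod_j(1+\alpha_j\zeta)$ with real $\alpha_j$, and
\[
\sum_j\alpha_j^2=\Bigl(\sum_{|J|=1}q_J\Bigr)^2-2\sum_{|J|=2}q_J\le2k^2h^2 .
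\]
Thus $|Q(w^*)|=\prod_j(1+\lambda^2\alpha_j^2)^{1/2}\le\exp(\lambda^2k^2h^2)$. Take $\lambda^2=1/(2kh^2)$.
\end{proof}

The second block is the shifted Stirling series, with the standard remainder estimate from Binet's integral. We need it only at the starting point of the deformation.

\begin{lemma}[One gamma factor]\label{lem:gamma}
Let $x,u$ be real with $b:=1+|u|\le x/2$, and let $r\ge1$. Then
\begin{multline*}
\log\Gamma(x+u+1)=(x+u+\tfrac12)\log x-x+\tfrac12\log2\pi\\
+\sum_{k=1}^{r-1}\frac{(-1)^{k+1}B_{k+1}(u+1)}{k(k+1)x^k}+O\bigl(x(2rb/x)^{r+1}\bigr).
\end{multline*}
\end{lemma}

\begin{proof}
Let $\psi(v)=ve^{-uv}/(e^v-1)$, whose Taylor coefficients at $0$ are $(-1)^jB_j(u+1)/j!$. The left side, minus the three elementary terms, equals
\[
\int_0^\infty e^{-xv}\,\frac{\psi(v)-1+(u+\frac12)v}{v^2}\,dv .
\]
This is Binet's first formula at $x+u$, added to the identity
\[
(x+u+\tfrac12)\log\Bigl(1+\frac ux\Bigr)-u
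=\int_0^\infty e^{-xv}\,\frac{e^{-uv}(1-\frac v2)-1+(u+\frac12)v}{v^2}\,dv,
\]
which is checked by differentiating in $u$. On the disc of radius $1/b$ about $v\ge0$ we have $\psi=O(e^{bv})$. By Cauchy's estimate, the Taylor remainder of $\psi$ after degree $r$ is $O((bv)^{r+1}e^{bv})$. Its contribution to the integral is $O(b^{r+1}(r-1)!\,(2/x)^r)$. The Taylor polynomial gives the displayed sum.
\end{proof}

\subsection{The coefficients}

For $\theta\in\R^n$ let $\kappa_j(\theta)$ be the $j$-th cumulant of $\theta\cdot X$. It is a form of degree $j$, and a sum of one term for each trial. Let $Z_n=0$ and $(Z_1,\dots,Z_{n-1})\sim\mathcal N(0,V_0^{-1})$. Define $C_1,C_2,\dots$ by the identity of formal power series in $\eps$
\begin{equation}\label{eq:Ck}
\sum_{k\ge1}C_k\eps^{2k}
=\log\E\exp\Bigl(-\ii\eps\,t\cdot Z+\sum_{j\ge3}\frac{\ii^j\eps^{j-2}}{j!}\kappa_j(Z)\Bigr).
\end{equation}
The symmetry $Z\mapsto-Z$ shows that only even powers occur and that the $C_k$ are real. Each $C_k$ is a polynomial in $t$, the entries of $V_0^{-1}$ and the joint cumulants of $X$. For example,
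\[
C_1=\tfrac1{24}\E\,\kappa_4(Z)-\tfrac12\E\bigl(t\cdot Z+\tfrac16\kappa_3(Z)\bigr)^2 .
\]
When $P(m)>0$ we put
\begin{equation}\label{eq:Rr}
R_r=\log P(m)+\tfrac12\log\bigl((2\pi)^{n-1}\det V_0\bigr)-\sum_{k=1}^{r-1}C_k .
\end{equation}

\begin{proposition}[Identical trials give the Bernoulli form]\label{prop:iid}
Suppose that $p_{ai}=p_i$ for all $a,i$. Then $C_k=c_kN^{-k}$, with $c_k$ as in \eqref{eq:el}. If also $\max_i(1+|t_i|)/\mu_i\le\xi\le\frac12$, then $R_r=O\bigl(N(2r\xi)^{r+1}\bigr)$.
\end{proposition}

\begin{proof}
Here $\det V_0=N^{n-1}\prod_ip_i$. Apply Lemma~\ref{lem:gamma} to each factorial in $P(m)=N!\prod_ip_i^{m_i}/m_i!$, with $(x,u)=(N,0)$ and $(x,u)=(\mu_i,t_i)$. This gives the remainder bound, with $c_kN^{-k}$ in place of $C_k$.

To identify the coefficients, note that $\kappa_j$ is proportional to $N$, and $Z$ in law to $N^{-1/2}$. So $\tilde c_k=N^kC_k$ does not depend on $N$; it is a polynomial in $t$, continuous in $p$. Fix a rational $p$ and an integer vector $t$ with sum zero, and let $N\to\infty$ through values with $Np\in\Z^n$. Apply Laplace's method, in this fixed dimension, to
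\[
P(m)=(2\pi)^{1-n}\int_{[-\pi,\pi]^{n-1}}f(e^{\ii\theta})e^{-\ii m\cdot\theta}\,d\theta\qquad(\theta_n=0).
\]
The integrand has modulus one only at $\theta=0$, and the method gives $R_1\sim\sum_k\tilde c_kN^{-k}$. Asymptotic series are unique, so $\tilde c_k=c_k$ for these $p$ and $t$. Polynomials agreeing on a lattice agree on its span, and continuity extends the identity to all $p$.
\end{proof}

\subsection{Assembling the mass from its differences}\label{sec:assemble}

In this subsection $\delta\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant. In particular every $m_i$ is positive.

\paragraph{The deformation.} For $0\le s\le1$ replace $p_{ai}$ by $(1-s)p_i+sp_{ai}$. This does not change $\mu$ or $t$, and at $s=0$ the trials are identical. The matrix $\Pi-\mathbf 1p^\top$ is multiplied by $s^2$, so $K$ and $T$ do not increase. We keep the values of $K$, $\eta$, $\delta$ from $s=1$ as upper bounds. All other symbols now refer to the deformed trials. For $s<1$ all the probabilities are positive, and hence so is $P(m)$.

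\paragraph{The exact equations.} Let $s<1$. Set $z_n=1$ and $y_i=z_i-1$, so that $y_n=0$ and
\[
\ell_a=1+u_a,\qquad u_a=\sum_ip_{ai}y_i .
\]
If $fg$ is a polynomial, define
\[
\br g=\frac{[z_1^{m_1}\cdots z_{n-1}^{m_{n-1}}]\,(fg)}{P(m)} .
\]
Thus $\br1=1$, and the moments $\br{y^\alpha}$ are normalised finite differences of $P$ at $m$.

Let $\vartheta_i=z_i\partial/\partial z_i$ for $i<n$, and $\vartheta_n=-\sum_{i<n}\vartheta_i$. Put
\[
F_i=\sum_a\frac{p_{ai}(y_i-u_a)}{\ell_a}=(Vy)_i-\sum_a\frac{p_{ai}(y_i-u_a)u_a}{\ell_a}.
\]
For $i<n$ we have $\vartheta_i\log f=\mu_i+F_i$, and $\vartheta_i$ multiplies the extracted coefficient by $m_i$. So, for every polynomial $g$,
\begin{equation}\label{eq:SD0}
\br{F_ig}=\br{(t_i-\vartheta_i)g}.
\end{equation}
This holds for $i=n$ too, since $\sum_iF_i=0$ and $\sum_it_i=0$. Multiply by $\gamma_{ji}$ and sum over $i$. By Lemma~\ref{lem:chain}(iii),
\begin{equation}\label{eq:SD}
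\br{y_jg}=\br{\mathcal L_jg}+\br{S_jg},
\end{equation}
where
\[
\mathcal L_j=\sum_i\gamma_{ji}(t_i-\vartheta_i),\qquad
S_j=\sum_{a,i}\gamma_{ji}\frac{p_{ai}(y_i-u_a)u_a}{\ell_a}.
\]

The \emph{weight} of a polynomial in $y$ is the sum of the absolute values of its coefficients. It is submultiplicative, and $u_a$ has weight at most $1$. We have $|\sum_i\gamma_{ji}t_i|\le2K\eta$ and $|\gamma_{ji}-\gamma_{jn}|\le4\eta$, and $\vartheta_iy^\alpha=\alpha_i(y^\alpha+y^{\alpha-e_i})$ for $i<n$. Consequently, if $g$ is a monomial in $y$ of degree $k-1$, then:
\begin{enumerate}
\item[(a)] $\mathcal L_jg$ is a form of degree $k-1$ and weight at most $(2K+4(k-1))\eta$, plus a form of degree $k-2$ and weight at most $4(k-1)\eta$;
\item[(b)] $S_jg=\sum_ag_a/\ell_a$, where the $g_a$ are forms of degree $k+1$ with total weight at most $4K$.
\end{enumerate}
For $k\ge1$ let
\[
M_k=\max_{|\alpha|=k}|\br{y^\alpha}|,\qquad M_k'=\max_a\max_{|\alpha|=k}|\br{y^\alpha/\ell_a}| .
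\]

\begin{proposition}[Bounds for all differences]\label{prop:apriori}
There is an absolute constant $A_1\ge100$ such that, with $h^2=A_1\eta$,
\[
M_k,\ M_k'\le(7\sqrt k\,h)^k\qquad(k\ge1,\ 0\le s<1).
\]
\end{proposition}

\begin{proof}
Consider the condition
\begin{equation}\label{eq:boot}
M_1'\le h,\qquad M_2'\le h^2 .
\end{equation}
At $s=0$, for $i,j<n$,
\[
\br{1/\ell_a}=\frac{m_n}{\mu_n},\qquad \br{z_j/\ell_a}=\frac{m_j}{\mu_j},\qquad
\br{z_iz_j/\ell_a}=\frac{m_i(m_j-\mathbf 1_{i=j})\,\mu_n}{\mu_i\mu_j(m_n+1)} .
\]
Each of these is $1+O(\eta)$. We can therefore fix $A_1\ge100$ so that $M_1',M_2'\le h^2$ at $s=0$. By the choice of $\delta_0$, the number $Kh=(A_1\delta)^{1/2}$ is as small as we wish. In particular \eqref{eq:boot} holds at $s=0$.

Suppose that \eqref{eq:boot} holds at some $s<1$. Since $1/\ell_a=1-u_a/\ell_a$, we have $|\br{1/\ell_a}-1|\le h\le\frac12$. Take $j_1,\dots,j_k<n$, with repetitions allowed. The polynomial $(f/\ell_a)\prod_l(z_{j_l}-1+v_l)$ is stable in $(z,v)$. Extracting a coefficient shows that
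\[
v\mapsto\Bigl\langle\ell_a^{-1}\prod_l(y_{j_l}+v_l)\Bigr\rangle
\]
is stable; it is not zero, because its leading coefficient is $\br{1/\ell_a}$. Substitute $v_l=1/w_l$. Then the real polynomial
\[
Q(w)=\Bigl\langle\ell_a^{-1}\prod_l(1+w_ly_{j_l})\Bigr\rangle\Big/\br{1/\ell_a}
\]
has no zero with all $w_l$ in the lower half-plane. By conjugation it is stable. Lemma~\ref{lem:szasz}, with $2h$ in place of $h$, gives
\begin{equation}\label{eq:Mk}
M_k'\le\tfrac32(8ek)^{k/2}h^k\le(7\sqrt k\,h)^k .
\end{equation}
Now apply \eqref{eq:SD} with $g=1$ and with $g=y_i$. For small $Kh$ we find
\begin{align*}
M_1&\le2K\eta+4KM_2'\le5Kh^2\le h/4,\\
M_2&\le(2K+4)\eta M_1+4\eta+4KM_3'\le\bigl(\tfrac1{25}+O(Kh)\bigr)h^2\le h^2/4 .
\end{align*}
The identity $1/\ell_a=1-u_a/\ell_a$ also gives $M_k'\le M_k+M_{k+1}'$. Hence $M_1'\le h/2$ and $M_2'\le h^2/2$.

The quantities $M_1'$ and $M_2'$ are continuous in $s$. So the set of $s\in[0,1)$ satisfying \eqref{eq:boot} is nonempty, closed and open, and it is all of $[0,1)$. This proves \eqref{eq:Mk} and the bounds on $M_1,M_2$ for every $s<1$. The bound on $M_k$ follows by applying Lemma~\ref{lem:szasz} in the same way to $\br{\prod_l(1+w_ly_{j_l})}$.
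\end{proof}

\paragraph{The formal equations.} The series \eqref{eq:Ck} comes from a functional that obeys the same equations. For $\theta\in\R^{n-1}$, with $\theta_n=0$, put
\begin{align*}
\Phi&=\eps^{-2}\bigl[\log f(e^{\ii\eps\theta})-\ii\eps\,\mu\cdot\theta\bigr]-\ii\eps\,t\cdot\theta\\
&=-\tfrac12\theta^\top V\theta-\ii\eps\,t\cdot\theta+\sum_{j\ge3}\frac{\ii^j\eps^{j-2}}{j!}\kappa_j(\theta).
\end{align*}
As a formal series in $\eps$, $e^\Phi$ has coefficients that are polynomials times a Gaussian. We integrate such series over $\R^{n-1}$ term by term. For a power series $g$ in $y$, evaluated at $y_i=e^{\ii\eps\theta_i}-1$, define
\[
\br g_\eps=\frac{\int g\,e^\Phi\,d\theta}{\int e^\Phi\,d\theta}=\sum_{l\ge0}\br g^{(l)}\eps^{2l}.
\]
Odd powers vanish by the symmetry $\theta\mapsto-\theta$. Also $\br1_\eps=1$, and $\br g^{(l)}=0$ if all terms of $g$ have degree greater than $2l$.

For $i<n$ the series
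\[
\partial_{\theta_i}(ge^\Phi)=\ii\eps\,(\vartheta_ig+\eps^{-2}F_ig-t_ig)\,e^\Phi
\]
has integral zero. This is \eqref{eq:SD0} with a factor $\eps^2$ on the right. As before, it implies
\begin{equation}\label{eq:SDformal}
\br{y_jg}_\eps=\eps^2\br{\mathcal L_jg}_\eps+\br{S_jg}_\eps .
\end{equation}
For $q\ge0$ let
\[
\Delta_q(g)=\br g-\sum_{l<q}\br g^{(l)} .
\]

\begin{proposition}[Comparison of the two functionals]\label{prop:compare}
Let $r\ge1$, $L=9K$ and $\omega=14\sqrt r\,h$. For $0\le s<1$, $0\le q\le r+1$, $|\alpha|=k\le2q$ and every $a$,
\[
|\Delta_q(y^\alpha)|\le L^{2q-k}\omega^{2q},\qquad
|\Delta_q(y^\alpha/\ell_a)|\le\tfrac98L^{2q-k}\omega^{2q},
\]
where the second bound is asserted for $q\ge1$.
\end{proposition}

\begin{proof}
For $q=0$ the first bound reads $\br1\le1$. Let $q\ge1$. We use induction on $q$, and for each $q$ downward induction on $k$.

If $k=2q$, the formal terms in $\Delta_q$ vanish. Both bounds then follow from Proposition~\ref{prop:apriori}, since $7\sqrt{2q}\,h\le\omega$.

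Let $k<2q$. For $k=0$ the first bound holds because $\Delta_q(1)=0$. For $k\ge1$ write $y^\alpha=y_jg$. By \eqref{eq:SD} and \eqref{eq:SDformal},
\[
\Delta_q(y_jg)=\Delta_{q-1}(\mathcal L_jg)+\Delta_q(S_jg).
\]
By (b) and the second bound in degree $k+1$, the last term is at most
\[
4K\cdot\tfrac98L^{2q-k-1}\omega^{2q}=\tfrac12L^{2q-k}\omega^{2q}.
\]
We have $k-1\le2(q-1)$. So by (a) and the first bound for $q-1$, the other term is at most
\[
4kK\eta\,L^{2q-k-1}\omega^{2q-2}+4k\eta\,L^{2q-k}\omega^{2q-2}
\le\frac{8k\eta}{\omega^2}L^{2q-k}\omega^{2q}.
\]
As $k\le4r$ and $\omega^2=196A_1r\eta$, the fraction is less than $\frac12$. This proves the first bound in degree $k$. The second follows from $y^\alpha/\ell_a=y^\alpha-y^\alpha u_a/\ell_a$ and $1+9/(8L)\le\frac98$.
\end{proof}

\subsection{The expansion and its remainder}

\begin{theorem}[Complete local expansion for arbitrary trials]\label{thm:main}
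There are absolute constants $\delta_0>0$ and $A$ with the following property. Let $X$ be a Poisson multinomial vector with $n\ge2$ bins and irreducible $\Pi$. Let $m\in\Z^n$ have coordinate sum $N$, and suppose that the number $\delta$ of \eqref{eq:delta} is at most $\delta_0$. Then, for every $r\ge1$,
\begin{equation}\label{eq:main}
\Pr\{X=m\}=\frac{\exp\bigl(C_1+\dots+C_{r-1}+R_r\bigr)}
{(2\pi N)^{(n-1)/2}\prod_ip_i^{1/2}\prod_{j\ge2}(1-\sigma_j)^{1/2}},
\end{equation}
where the $C_k$ are given by \eqref{eq:Ck} and
\[
|R_r|\le N(Ar\delta)^{r+1}.
\]
In particular, $r=\lfloor1/(eA\delta)\rfloor$ gives $|R_r|\le Ne^{-1/(eA\delta)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:chain}(i), \eqref{eq:main} is the definition \eqref{eq:Rr} of $R_r$. We follow $R_r$ along the deformation, writing a dot for $d/ds$.

Let $H=\dot f/f=\sum_a\dot u_a/\ell_a$. The linear forms $\dot u_a$ have weight at most $2$ and sum to zero. Hence
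\begin{equation}\label{eq:H}
H=-\sum_a\frac{\dot u_au_a}{\ell_a}.
\end{equation}
For $s<1$ the definition of $\br\cdot$ gives $\frac d{ds}\log P(m)=\br H$. On the formal side, \eqref{eq:Ck} says that
\[
\int e^\Phi\,d\theta=(2\pi)^{(n-1)/2}(\det V_0)^{-1/2}\exp\Bigl(\sum_{k\ge1}C_k\eps^{2k}\Bigr).
\]
Since $\mu$ and $t$ are constant, $\dot\Phi=\eps^{-2}H$. Each coefficient of $e^\Phi$ is a polynomial times a nondegenerate Gaussian, smooth in $s$, so we may differentiate under the integral. Comparing coefficients gives
\[
\br H^{(0)}=0,\qquad \br H^{(1)}=-\tfrac12\tfrac d{ds}\log\det V_0,\qquad \br H^{(k+1)}=\dot C_k\quad(k\ge1).
\]
Therefore $\dot R_r=\Delta_{r+1}(H)$. By \eqref{eq:H} and Proposition~\ref{prop:compare}, with $q=r+1$ and $k=2$,
\[
|\dot R_r|\le\tfrac94NL^{2r}\omega^{2r+2}\le N(L^2\omega^2)^{r+1},\qquad L^2\omega^2=126^2A_1r\delta .
\]
At $s=0$, Proposition~\ref{prop:iid} with $\xi=\eta$ gives $R_r=O(N(2r\delta)^{r+1})$. Integrating, we obtain $|R_r|\le N(Ar\delta)^{r+1}$ for all $s<1$, with $A$ absolute.

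Finally, $P(m)$, $\det V_0$ and the $C_k$ are continuous on $[0,1]$, and $\det V_0>0$ there. So $P(m)>0$ at $s=1$, and the bound holds there too. For the last assertion, decrease $\delta_0$ so that $eA\delta_0\le1$.
\end{proof}

\begin{remark}[The multinomial case]
For identical trials $K=T=1$ and $\sigma_2=\dots=\sigma_n=0$. Under the hypotheses of \eqref{eq:el}, $\delta$ is of order $N^{-1}$, so $R_r$ is of order at most $N^{-r}$. With Proposition~\ref{prop:iid} this is Theorem~4.1 of \cite{el}.
\end{remark}

\begin{remark}[Sharpness, and the range of validity]
Take identical trials with $p_i=1/n$ and $t=0$, so that $\delta=n/N$. For odd $r$,
\[
|C_r|=\frac{|B_{r+1}|}{r(r+1)}\,\frac{n^{r+1}-1}{N^r}\ge\frac{(r-1)!}{(2\pi)^{r+1}}\,N\delta^{r+1}.
\]
Also $R_r/C_r=1+R_{r+1}/C_r\to1$ as $\delta\to0$, uniformly in $n$. Thus the factor $N$, the power of $\delta$ and the factorial growth in $r$ are all attained.

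Large means alone do not suffice. Send $M$ trials surely to each of two bins, and add one fair trial. Then both means exceed $M$, but $P(m)=0$ at displacement $\frac32$. We do not claim that the power of $K$ in $\delta$ is optimal.
\end{remark}

\section{Comparable trials and orientations of graphs}\label{sec:cases}

When the trials are comparable, the expansion reaches the modes. After the usual exponential tilt (as in \cite{bh,iim}), it also reaches every lattice point whose coordinates are all large.

\begin{corollary}[Comparable trials]\label{cor:comparable}
Suppose that $0<p_{ai}\le\Lambda p_{bi}$ for all $a,b,i$.
\begin{enumerate}
\item[\textup{(i)}] At every local mode $\delta\le2\Lambda^3/\min_i\mu_i$. So Theorem~\ref{thm:main} applies there if $\min_i\mu_i\ge2\Lambda^3/\delta_0$.
\item[\textup{(ii)}] Let $\sum_im_i=N$ and $m_*:=\min_im_i\ge\Lambda^6/\delta_0$. There is $x\in(0,\infty)^n$ such that the trials $\tilde p_{ai}=p_{ai}x_i/\ell_a(x)$ have mean vector $m$. If $\tilde V_0$ and $\tilde C_k$ are computed from these trials with $t=0$, then for every $r\ge1$
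\[
\Pr\{X=m\}=\frac{f(x)\prod_ix_i^{-m_i}}{\bigl((2\pi)^{n-1}\det\tilde V_0\bigr)^{1/2}}
\exp\Bigl(\sum_{k=1}^{r-1}\tilde C_k+\tilde R_r\Bigr),
\]
with $|\tilde R_r|\le N(Ar\Lambda^6/m_*)^{r+1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Lemma~\ref{lem:chain} gives $T\le K\le\Lambda$. Since $\bar p_i\le\Lambda p_i$, Theorem~\ref{thm:mode} gives $-\Lambda\le t_i\le\Lambda np_i$. As $n/N\le1/\min_j\mu_j$, it follows that $|t_i|/\mu_i\le\Lambda/\min_j\mu_j$.

(ii) The function $\log f(e^v)-m\cdot v$ is unchanged by adding a constant to all $v_i$. It is at least $\max_iv_i-\min_iv_i+N\log\min_{a,i}p_{ai}$, so it attains its minimum. At the minimum, $x=e^v$ has the required property. The tilted mass is $\tilde P(m)=P(m)\prod_ix_i^{m_i}/f(x)$. Since $\tilde p_{ai}\le\Lambda^2\tilde p_{bi}$, the tilted trials have $\tilde\delta\le\Lambda^6/m_*$, and Theorem~\ref{thm:main} applies.
\end{proof}

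The theorem also allows most $p_{ai}$ to vanish. Let $\mathcal G$ be a connected simple graph with $n$ vertices, $N$ edges, degrees $d_i$ and $\tau(\mathcal G)$ spanning trees. Let each edge choose one of its two ends with equal probability. Then $2^NP(m)$ is the number of orientations with out-degree sequence $m$. Here $\mu_i=d_i/2$, and $\Pi$ is the lazy random walk on $\mathcal G$.

\begin{corollary}[Orientations with given out-degrees]\label{cor:orient}
Consider a sequence of such graphs with $n\to\infty$ and $T$ bounded. Let $m\in\Z^n$ have coordinate sum $N$ and satisfy
\[
\max_i\frac{1+|m_i-d_i/2|}{d_i}=o(\log^{-3}n).
\]
Then, for every fixed $c>0$, the number of orientations with out-degree sequence $m$ is
\[
\frac{2^N}{\sqrt{\tau(\mathcal G)}}\Bigl(\frac2\pi\Bigr)^{(n-1)/2}
\exp\Bigl(\sum_{1\le k<\log n}C_k+o(n^{-c})\Bigr).
\]
\end{corollary}

\begin{proof}
The matrix $4V$ is the Laplacian of $\mathcal G$, so $\det V_0=4^{1-n}\tau(\mathcal G)$ by the matrix-tree theorem. Since $p_i\ge n^{-2}$, Lemma~\ref{lem:chain} gives $K\le T(2+\log n)$. Hence $\delta=o(1/\log n)$. Take $r=\lceil\log n\rceil$ in Theorem~\ref{thm:main}. Then $Ar\delta\to0$ and $N\le n^2$, so $R_r=o(n^{-c})$.
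\end{proof}

\begin{remark}[Comparison with Isaev, McKay and Zhang]
Theorem~1.1 of \cite{imz} assumes $m_i=d_i/2$, maximum degree $d_{\max}\gg\log^8n$, and a Cheeger constant at least a fixed multiple of $d_{\max}$. The last condition bounds both $T$ and $d_{\max}/\min_id_i$ \cite[Lemma 10]{iim}. Corollary~\ref{cor:orient} therefore covers all those graphs with the same precision, although the terms of its series are grouped differently. It needs only minimum degree $\gg\log^3n$. It also allows degrees of different orders, and deviations $|m_i-d_i/2|=o(d_i/\log^3n)$. The authors of \cite{imz} expect the Eulerian expansion to hold for degrees $\gg\log^2n$. We do not reach that range.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

Both parts of the paper use the same operation: multiply the generating polynomial by linear factors containing new variables, and extract a coefficient. Two factors give the inequality that locates the mode. With $k$ factors one bounds the differences of order $k$, with constants independent of the number of bins.

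Several questions remain. We do not know the right dependence on $K$; replacing $K^2$ by $K$ in $\delta$ would give degree $\gg\log^2n$ for orientations. The factor $N$ in the remainder is sharp for equal means, but it is wasteful when a few bins receive almost all the trials. Finally, for trials that are not comparable, Theorem~\ref{thm:mode} places the modes in the range of Theorem~\ref{thm:main} only under a further condition, such as $\min_i\mu_i\ge K^2(T+n)/\delta_0$. It would be useful to remove $n$ from this condition.

\end{document}
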